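\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,booktabs,amssymb,mathtools,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Complexity of Practical Muon:\\ Newton--Schulz Depth, Layers, and the Normalization Stabilizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Practical Muon divides each of its $L$ momentum matrices by its Frobenius norm plus a stabilizer $\lambda\ge0$, and then applies finitely many Newton--Schulz steps. Peng, Wang and Yu proved a dimension-independent $\mathcal O(T^{-1/4})$ rate for this method with Nesterov momentum. Their iteration complexity carries a factor $L^2\kappa^4$, where the gain ratio $\kappa$ of the polynomial grows exponentially with its depth and is about $713$ for the usual five steps. A positive stabilizer adds a nonvanishing residual to their bound. We remove the residual and replace $L^2\kappa^4$ by $\Lambda^2$, where $\Lambda=\min\{L\kappa^2,\max\{1,\kappa\epsilon/\lambda\}\}$ and $\epsilon$ is the target accuracy. On smooth objectives, every fixed $\lambda>0$ therefore gives the minimax stochastic rate with an absolute leading constant. For one matrix and $\lambda=0$, a computable choice of output iterate reduces $\kappa^4$ to $\kappa^2$. We prove matching lower bounds, under a mild restriction on the learning rate that is vacuous when $\lambda=0$. The upper bounds need only local gradient-dependent smoothness and extend to heavy-tailed noise. At $\lambda=0$, the layer-wise bound controls a norm that dominates both the Frobenius norm and a Ky Fan norm, with no singular-value floor.
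\end{abstract}

\section{Introduction}
Muon \citep{Jordan2024} keeps one momentum buffer for every weight matrix. Before each update, it applies a Nesterov correction, divides the result $N$ by $\|N\|_{\mathsf F}+\lambda$, and runs $J$ steps of a quintic iteration. The composite polynomial sends large singular values to roughly one and multiplies small ones by about $3.4445^J$. We write $\kappa$ for a bound on the ratio between its largest and smallest gain. This paper determines how $\kappa$, the number $L$ of blocks, and the stabilizer $\lambda$ enter the worst-case cost of finding a stationary point.

Our starting point is the main result of \citet[Theorem~3.4 and Corollary~3.5]{Peng2026}. Let $D$ be the initial gap, $\cL_0$ the smoothness constant, and $\sigma_l^2$ the noise variance in block $l$. After tuning, their bound on the expected average gradient norm has leading order
\begin{equation}\label{eq:old}
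\kappa\Bigl(\frac{L\,(\sum_l\sigma_l)^2D\cL_0}{T}\Bigr)^{1/4}+L\lambda ,
\end{equation}
where the last term comes from their Remark~4.5. With equal block variances and total variance $\sigma^2$, accuracy $\epsilon$ then costs of order $L^2\kappa^4D\cL_0\sigma^2/\epsilon^4$ iterations and requires $\lambda\lesssim\epsilon/L$. The minimax cost is $D\cL_0\sigma^2/\epsilon^4$ \citep{Arjevani2023}, and $\kappa^4>10^{11}$ for five steps. \citet{Peng2026} also identify an angular constant of order $\sqrt\kappa$, but obtain from it only a conditional deterministic certificate.

Other analyses answer related questions. \citet{KimOh2026} control finite iterations through their polar approximation error, \citet{LiTsuchiya2026} use their smoothing effect, and \citet{Wang2026} include weight decay. Heavy-tailed guarantees are given by \citet{Choudhury2026}, \citet{ZhangLin2026}, and \citet{Hubler2026}. \citet{Tao2026} prove matching bounds for Muon in operator-norm geometry, and \citet{Aolaritei2026} construct observable stopping certificates. Closest to our use of the stabilizer is the work of \citet{LiTan2026}. For one matrix, they show that stabilization gives a sector inequality between the update energy and its alignment with the momentum. They deduce square-summable gradients in the deterministic case, and they also prove stochastic last-iterate convergence under decaying schedules. \citet{Do2026} show that skewed noise prevents convergence at fixed momentum. To our knowledge, none of these works determines the dependence of the stochastic complexity on $\kappa$, $L$, and $\lambda$.

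We prove three results, summarized in Table~\ref{tab:comparison}. Theorem~\ref{thm:main} is a convergence bound for every $\lambda\ge0$. At $\lambda=0$ it gives the rate \eqref{eq:old} in a stronger norm and under weaker assumptions. For $\lambda>0$ it has no residual, and the factor $L^2\kappa^4$ decreases to one as $\lambda/\epsilon$ grows. Theorem~\ref{thm:single} attains the angular constant $\sqrt\kappa$ in a stochastic guarantee for one matrix, without changing the iteration. Theorem~\ref{thm:lower} supplies matching lower bounds. In particular, the factor $L^2\kappa^4$ is unavoidable when $L\ge2$ and $\lambda=0$, whichever iterate is returned.

\begin{table}[H]
\centering
\caption{Iterations needed for expected Frobenius gradient norm $\epsilon$, in units of $D\cL_0\sigma^2/\epsilon^4$ and up to absolute constants. The objective is smooth, the blocks are large with equal noise variances, and $\epsilon$ is small.}
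\label{tab:comparison}
\small
\begin{tabular}{@{}llccc@{}}
\toprule
Blocks & Stabilizer & \citet{Peng2026} & Upper bound here & Lower bound\\
\midrule
$L=1$ & $\lambda=0$ & $\kappa^4$ & $\kappa^2$\,\textsuperscript{a} & $\kappa^2$\\
$L\ge2$ & $\lambda=0$ & $L^2\kappa^4$ & $L^2\kappa^4$\,\textsuperscript{b} & $L^2\kappa^4$\\
$L\ge2$ & $\lambda=\epsilon/(4L)$ & $L^2\kappa^4$ & $L^2\kappa^2$ & $L^2\kappa^2$\,\textsuperscript{c}\\
$L\ge1$ & $\lambda=\epsilon$ & no guarantee & $\kappa^2$ & $\kappa^2$\,\textsuperscript{c}\\
$L\ge1$ & $\lambda\ge\kappa\epsilon$ & no guarantee & $1$ & $1$\,\textsuperscript{d}\\
\bottomrule
\end{tabular}

\vspace{4pt}
{\footnotesize \textsuperscript{a}With the output rule \eqref{eq:output}. \textsuperscript{b}In the stronger norm \eqref{eq:strongnorm}. \textsuperscript{c}Under \eqref{eq:restriction}. \textsuperscript{d}Due to \citet{Arjevani2023}.}
\end{table}

The loss in \eqref{eq:old} comes from pairing the smallest possible alignment with the largest possible update. These extremes do not occur together unless the momentum of a block is small. We therefore keep the actual update sizes as weights throughout the descent and tracking estimates. The stabilizer then absorbs these weights, or, for one matrix, they define the output distribution. The lower bounds exploit the remaining possibility: blocks with small momentum can climb the objective as fast as a block with a large gradient descends it.

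\section{Preliminary}
We minimize $F(X)$ over tuples $X=(X^{(1)},\dots,X^{(L)})$ with $X^{(l)}\in\mathbb R^{n_l\times m_l}$, and put $r_l=\min\{n_l,m_l\}$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or a tuple. For an odd scalar function $\phi$, the matrix $\phi(N)$ is obtained by applying $\phi$ to the singular values of $N$.

\begin{algorithm}[H]
\caption{Layer-wise Muon with Nesterov momentum and stabilized normalization}
\label{alg:muon}
\begin{algorithmic}[1]
\Require $X_1$, $\gamma>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, $\lambda\ge0$; set $M_0=0$.
\For{$t=1,\dots,T$}
\State Draw a stochastic gradient $G_t$ at $X_t$.
\State $M_t\gets\beta_1M_{t-1}+(1-\beta_1)G_t$, \quad $N_t\gets\beta_2M_t+(1-\beta_2)G_t$
\State $O_t^{(l)}\gets\phi\bigl(N_t^{(l)}/(\|N_t^{(l)}\|+\lambda)\bigr)$ for every $l$, with $O_t^{(l)}=0$ if $N_t^{(l)}=0$
\State $X_{t+1}\gets X_t-\gamma O_t$
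\EndFor
\end{algorithmic}
\end{algorithm}

The standard Nesterov rule is $\beta_2=\beta_1$, and plain momentum is $\beta_2=1$. If $\phi_J$ is the composite Newton--Schulz polynomial, we take $\phi=\phi_J/\ell$ for a constant $\ell>0$. This only changes units: $\gamma$ is $\ell$ times the implemented learning rate.

\begin{assumption}[Scalar Map]\label{ass:map}
The function $\phi$ is odd and continuous, and there are constants $1\le k\le\kappa$ and $c_\phi\ge1$ such that
\[
\min\{ks,1\}\le\phi(s)\le\min\{\kappa s,c_\phi\},\qquad 0\le s\le1 .
\]
We call $\phi$ \emph{saturating} if $k\ge\kappa/2$ and $c_\phi\le2$.
\end{assumption}

\begin{proposition}[The Original Quintic Is Saturating]\label{prop:quintic}
Let $\phi_J$ be the $J$-fold composition of $3.4445s-4.775s^3+2.0315s^5$, and let $\ell=17/25$. Then $\phi_J/\ell$ satisfies Assumption~\ref{ass:map} with $\kappa=3.4445^J/\ell$, $k=0.9\kappa$, and $c_\phi=2$. For $J=5$, we have $713<\kappa<714$ and $k>641$.
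\end{proposition}

\begin{assumption}[Finite Initial Gap]\label{ass:gap}
There is $D>0$ with $F(X_1)-\inf F\le D$.
\end{assumption}

\begin{assumption}[Local $(\cL_0,\cL_1)$-Smoothness]\label{ass:smooth}
The objective is differentiable, and there are $\cL_0>0$ and $\cL_1\ge0$ such that, whenever $\cL_1\|X-Y\|\le1$,
\[
\|\nabla F(X)-\nabla F(Y)\|\le\bigl(\cL_0+\cL_1\|\nabla F(X)\|\bigr)\|X-Y\| .
\]
\end{assumption}

\begin{assumption}[Layer-wise $p$th Moments]\label{ass:noise}
There are $p\in(1,2]$ and $\sigma_l\ge0$ such that, given the history $\mathcal F_{t-1}$,
\[
\E[G_t\mid\mathcal F_{t-1}]=\nabla F(X_t),\qquad
\E\bigl[\|G_t^{(l)}-\nabla_{(l)}F(X_t)\|^p\mid\mathcal F_{t-1}\bigr]\le\sigma_l^p .
\]
\end{assumption}

\paragraph{Scope of the assumptions.}
These conditions contain those of \citet[Theorem~3.4]{Peng2026}. Their scalar condition $\ell_Js\le\phi_J(s)\le u_Js$ gives Assumption~\ref{ass:map} with $k=1$ and $\kappa=c_\phi=u_J/\ell_J$. Their global $(\cL_0,\cL_1,q)$-smoothness gives Assumption~\ref{ass:smooth} with constants $\cL_0+(1-q)\cL_1$ and $q\cL_1$. Their noise model is the case $p=2$.

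\section{Main Results}
We use the notation
\begin{equation}\label{eq:notation}
\begin{gathered}
\delta=1-\beta_1,\qquad \tau=\lambda/\kappa,\qquad
U_l=\min\{\kappa,c_\phi\sqrt{r_l}\},\qquad R=\sum_lU_l^2\le L\kappa^2,\\
\sigma^2=\sum_l\sigma_l^2,\qquad v^p=2^{2-p}\bigl[(1-\beta_1\beta_2)^p+\delta^{p-1}\bigr].
\end{gathered}
\end{equation}
A quotient with denominator $\tau=0$ or $\lambda=0$ is read as $+\infty$. The rate statements assume
\begin{equation}\label{eq:beta2}
1-\beta_2\le\delta^{(p-1)/p},
\end{equation}
which holds for both standard choices of $\beta_2$. Since $1-\beta_1\beta_2\le\delta+(1-\beta_2)$, it implies $v^p\le(4+2^{2-p})\delta^{p-1}$.

\subsection{A weighted descent and tracking argument}
We first record what the finite map guarantees in one block. Let
\[
\mathcal K_l=\{V\in\mathbb R^{n_l\times m_l}:\ \|V\|_{\rm op}\le1,\ \|V\|^2\le k\}.
\]

\begin{proposition}[Alignment and energy]\label{prop:geometry}
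Under Assumption~\ref{ass:map}, let $O$ be the direction computed from $N$ in block $l$, and put $A=\ip NO$. Then
\begin{gather}
\|O\|\le U_l,\qquad (\|N\|+\lambda)\|O\|^2\le\kappa A,\qquad \|N\|\le A+\lambda,\label{eq:energy}\\
\ip NV\le\frac54A+\frac{\lambda}{2k}\|V\|^2\qquad\text{for all }V\in\mathcal K_l.\label{eq:compare}
\end{gather}
\end{proposition}

The estimates in \eqref{eq:energy} are essentially those of \citet[Proposition~3.3 and Remark~4.5]{Peng2026}. The consequence $\tau\|O\|^2\le A$ is the sector inequality of \citet{LiTan2026}. Inequality \eqref{eq:compare} adds that $O$ competes with every direction in $\mathcal K_l$. This suggests measuring stationarity by
\begin{equation}\label{eq:measure}
\Psi_\lambda(H)=\sum_{l=1}^L\max_{V\in\mathcal K_l}\Bigl\{\ip{H^{(l)}}V-\frac\lambda k\|V\|^2\Bigr\}\ge0 .
\end{equation}
Testing with the tuple $wH/\|H\|$, or with $H^{(l)}/\|H^{(l)}\|$ in each block, gives
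\begin{equation}\label{eq:convert}
\|H\|\le\frac{\Psi_\lambda(H)}w+\frac{w\lambda}k\quad(0<w\le1),\qquad
\sum_l\|H^{(l)}\|\le\Psi_\lambda(H)+\frac{L\lambda}k .
\end{equation}
At $\lambda=0$ the measure is a norm. Testing also with truncated and rescaled polar factors shows that
\begin{equation}\label{eq:strongnorm}
\Psi_0(H)\ge\sum_l\max\Bigl\{\|H^{(l)}\|,\ \|H^{(l)}\|_{(k)},\ \min\{1,\sqrt{k/r_l}\}\,\|H^{(l)}\|_*\Bigr\},
\end{equation}
where the Ky Fan norm $\|\cdot\|_{(k)}$ sums the $\lfloor k\rfloor$ largest singular values.

Write $H_t=\nabla F(X_t)$ and $E_t=N_t-H_t$. Unrolling the momentum gives $N_t=\sum_{j\le t}w_{t,j}G_j$, where
\begin{equation}\label{eq:weights}
w_{t,t}=1-\beta_1\beta_2,\qquad w_{t,j}=\beta_2\delta\beta_1^{t-j}\quad(j<t).
\end{equation}
The noise part of $E_t$ is $Z_t=\sum_{j\le t}w_{t,j}(G_j-H_j)$. The remainder consists of initialization and drift, as in \citet{Cutkosky2020} and \citet{Peng2026}. The next lemma bounds that remainder on every sample path, so its weights may depend on the whole trajectory.

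\begin{lemma}[Weighted descent and tracking]\label{lem:tracking}
Suppose Assumptions~\ref{ass:map}, \ref{ass:gap}, and \ref{ass:smooth} hold, and $16\gamma\cL_1R\le\delta$. For any $b\ge0$ and any numbers $y_t$ with $2\|O_t\|\le y_t\le4\sqrt R$,
\[
\sum_{t=1}^T\bigl(2\ip{H_t}{O_t}+\|E_t-Z_t\|y_t\bigr)
\le\frac{4D}\gamma+\frac{2\gamma(\cL_0+b\cL_1)}{3\delta}\sum_{t=1}^Ty_t^2+\frac14\sum_{t=1}^T(\|H_t\|-b)_+ .
\]
\end{lemma}

\subsection{Convergence of layer-wise Muon with any stabilizer}

\begin{theorem}[Layer-wise stationarity]\label{thm:main}
Suppose Assumptions~\ref{ass:map} and \ref{ass:gap}--\ref{ass:noise} hold, and $16\gamma\cL_1R\le\delta$. For every $\lambda\ge0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=1}^T\E\,\Psi_\lambda(\nabla F(X_t))
\le{}&\frac{6D}{\gamma T}
+8R\Bigl(\frac{\gamma(\cL_0+\cL_1\lambda/k)}{\delta}-\frac\tau{12}\Bigr)_+\\
&+6\sum_{l=1}^L\min\Bigl\{U_lv\sigma_l,\ \frac{U_l^{2-p}(v\sigma_l)^p}{\tau^{p-1}}\Bigr\}.
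\end{aligned}
\end{equation}
\end{theorem}

For $\lambda=0$ and $p=2$, balancing the three terms under \eqref{eq:beta2} gives \eqref{eq:old} for the norm in \eqref{eq:strongnorm}. With five quintic steps, this controls the sum of the $641$ largest singular values of every gradient block. For general $p$, the schedules $\delta\asymp T^{-p/(3p-2)}$ and $\gamma\asymp T^{-(2p-1)/(3p-2)}$ give the dimension-independent rate $T^{-(p-1)/(3p-2)}$. This is the exponent known for normalized SGD \citep{LiuZhou2025}. A positive stabilizer cancels the second term at small learning rates and reduces the third.

\begin{corollary}[Iteration complexity]\label{cor:complexity}
Suppose Assumptions~\ref{ass:map} and \ref{ass:gap}--\ref{ass:noise} hold with $\phi$ saturating. Let $\epsilon>0$ and $\lambda\ge0$, with $\lambda\le\kappa\epsilon$ if $p<2$. Define
\[
\Lambda=\min\Bigl\{R,\max\Bigl\{1,\frac{\kappa\epsilon}\lambda\Bigr\}\Bigr\},\qquad
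\Theta=\Lambda R^{\frac{2-p}{2p-2}}\Bigl(\frac\sigma\epsilon\Bigr)^{\frac p{p-1}},\qquad
\bar\tau=\max\Bigl\{\tau,\frac\epsilon R\Bigr\}.
\]
There are $c\in(0,1]$ and $C>0$, depending only on $p$, with the following property. Take
\[
\delta=\frac c{1+\Theta},\qquad \gamma=\frac{\delta}{144(\cL_0/\bar\tau+\cL_1R)},
\]
and any $\beta_2$ satisfying \eqref{eq:beta2}. Then $T^{-1}\sum_{t\le T}\E\|\nabla F(X_t)\|\le\epsilon$ whenever
\begin{equation}\label{eq:complexity}
T\ge\frac{CD}{\epsilon^2}\bigl(\Lambda\cL_0+R\cL_1(\epsilon+\tau)\bigr)(1+\Theta).
\end{equation}
If $\lambda\le\kappa\epsilon/(4L)$, the conclusion also holds for $\sum_l\|\nabla_{(l)}F(X_t)\|$.
\end{corollary}

For $p=2$ and $\cL_1=0$, the horizon in \eqref{eq:complexity} has order
\begin{equation}\label{eq:sharp}
\frac{\Lambda D\cL_0}{\epsilon^2}+\frac{\Lambda^2D\cL_0\sigma^2}{\epsilon^4}.
\end{equation}
The choice $\lambda=\epsilon$ gives $\Lambda\le\kappa$ for any number of blocks. It changes the normalizer by at most a factor of two on every block whose momentum has norm at least $\epsilon$. The stabilizer can also be held fixed as $T$ grows.

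\begin{corollary}[An absolute leading constant]\label{cor:fixed}
Suppose Assumptions~\ref{ass:map} and \ref{ass:gap}--\ref{ass:noise} hold with $\phi$ saturating, $p=2$, and $\sigma>0$. Fix $\lambda>0$ and put $\widetilde\cL=\cL_0+2R\tau\cL_1$. For $T\ge12D\widetilde\cL/(5\sigma^2)$, take $\delta=\sqrt{12D\widetilde\cL/(5\sigma^2T)}$, $\gamma=\delta\tau/(12\widetilde\cL)$, and $\beta_2$ as in \eqref{eq:beta2}. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(X_t)\|
\le28\Bigl(\frac{D\widetilde\cL\sigma^2}T\Bigr)^{1/4}+\frac{93\kappa}\lambda\Bigl(\frac{D\widetilde\cL\sigma^2}T\Bigr)^{1/2}.
\]
\end{corollary}

\subsection{The angular constant for one matrix}
For $L=1$, an improvement is possible with no stabilizer. After running Algorithm~\ref{alg:muon}, draw an index $\hat t\in\{1,\dots,T\}$ with
\begin{equation}\label{eq:output}
\mathbb P(\hat t=t\mid\mathcal F_T)\ \propto\ \omega_t:=1+\|O_t\|^2/\kappa .
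\end{equation}
Reservoir sampling implements this rule with one stored iterate and no further gradient evaluations.

\begin{theorem}[Single-matrix stationarity]\label{thm:single}
Let $L=1$. Under the hypotheses of Theorem~\ref{thm:main},
\[
\E\|\nabla F(X_{\hat t})\|\le\frac{6D}{\gamma T}+\frac{9\kappa\gamma\cL_0}\delta+6\kappa^{1/p}v\sigma+2\lambda .
\]
\end{theorem}

This theorem does not require saturation. Let $p=2$, $\cL_1=0$, and $\lambda\le\epsilon/4$. Under \eqref{eq:beta2}, the choices $\delta\asymp(1+\kappa\sigma^2/\epsilon^2)^{-1}$ and $\gamma=\delta\epsilon/(54\kappa\cL_0)$ give the complexity \eqref{eq:sharp} with $\Lambda=\kappa$. Thus $\sqrt\kappa$ replaces $\kappa$ in \eqref{eq:old}, for the same iteration and the same assumptions.

\subsection{Matching lower bounds}

\begin{theorem}[Lower bound for practical Muon]\label{thm:lower}
There are an absolute constant $c_0>0$ and, for each $p\in(1,2]$, a constant $c_p>0$ with the following property. Let $\phi$ be saturating with $\kappa\ge400$. Let $\epsilon,D,\cL_0,\gamma>0$, $\sigma\ge0$, $\lambda\in[0,\kappa\epsilon]$, $\beta_1\in[0,1)$, and $\beta_2\in[\beta_1,1]$ satisfy
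\begin{equation}\label{eq:restriction}
\frac{\epsilon^2}{\cL_0}+\frac{\gamma L\kappa\lambda}{\delta}\le c_0D .
\end{equation}
Put
\[
\Lambda_*=\begin{cases}\min\{\kappa,\kappa\epsilon/\lambda\},&L=1,\\ \min\{L\kappa^2,\kappa\epsilon/\lambda\},&L\ge2,\end{cases}
\qquad
T_*=\frac{c_p\Lambda_*D\cL_0}{\epsilon^2}\Bigl[1+\Bigl(\frac{\sqrt{\Lambda_*}\,\sigma}\epsilon\Bigr)^{\frac p{p-1}}\Bigr].
\]
Then there is a problem on $L$ square blocks of order $\lceil\kappa^2\rceil+2$, satisfying Assumptions~\ref{ass:gap}--\ref{ass:noise} with $\cL_1=0$ and $\sum_l\sigma_l^2\le\sigma^2$, on which Algorithm~\ref{alg:muon} obeys
\[
\mathbb P\bigl(\|\nabla F(X_t)\|\ge\epsilon\text{ for all }t\le T_*\bigr)\ge\tfrac12 .
\]
\end{theorem}

The theorem covers the original quintic for every $J\ge5$ and applies to every rule for selecting an iterate. When $\lambda=0$, condition \eqref{eq:restriction} places no restriction on $\gamma$ or $\beta_1$. When $0<\lambda\le\kappa\epsilon$, the parameters in our complexity bounds satisfy $\gamma/\delta\le\epsilon/\cL_0$, so they meet \eqref{eq:restriction} for all small $\epsilon$.

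For $L\ge2$, the lower bound matches Corollary~\ref{cor:complexity} if $p=2$, and for every $p$ if $\lambda=0$. For $L=1$ and $p=2$, it matches Theorem~\ref{thm:single} if $\lambda\le\epsilon/4$ and Corollary~\ref{cor:complexity} otherwise.

\section{Discussion}

\subsection{Momentum schedules}
\begin{remark}[Fixed momentum with larger batches]
By Lemma~\ref{lem:martingale}, averaging $B$ independent samples replaces $\sigma_l^p$ by $2^{2-p}B^{1-p}\sigma_l^p$. The proof of Corollary~\ref{cor:complexity} uses the choice of $\delta$ and $\beta_2$ only to bound $v\sigma$, and $v^p\le4$ always holds. Any fixed $\beta_1<1$ and $\beta_2$ can therefore be used with $B\asymp1+\Theta$. The number of samples is then \eqref{eq:complexity} times a constant depending on $\beta_1$ and $p$. This supplies the fixed-momentum extension suggested by \citet{Peng2026}.
\end{remark}

\begin{remark}[Why both tracking errors matter]
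The lower bound uses two mechanisms. If the momentum window is too short, rare large samples give many small entries of $N_t$ the wrong sign most of the time. Skewed noise was used against sign methods by \citet{Karimireddy2019} and against Muon by \citet{Do2026}. If the learning rate is too large relative to $\delta$, no noise is needed. One large singular value changes the normalizer, and hence the response to all the small ones. Moving the momentum around a suitable closed curve then increases the objective on every lap.
\end{remark}

\subsection{Dimension independence}
The quantity $\Lambda$ acts as an effective rank. It is at most $c_\phi^2\sum_lr_l$, so the upper bounds improve for small matrices. The lower bounds use blocks of order about $\kappa^2$. They show that the dimension-independent constants are sharp, and leave open the exact complexity for smaller blocks. We also do not claim sharp constants for $\cL_1>0$, or for $p<2$ outside the case $L\ge2$, $\lambda=0$.

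\subsection{Implementation scope}
All results concern exact arithmetic, no weight decay, and hyperparameters that are constant during a run. When $\|N\|\ll\lambda/\kappa$, the update is nearly linear in $N$ \citep{Wu2026}, so the regime $\Lambda=1$ is the one in which Muon approaches momentum SGD near stationarity. With the common default $\lambda=10^{-7}$, that regime begins only at very high accuracy. At moderate accuracy, the gain in Corollary~\ref{cor:complexity} requires tuning $\lambda$. These are worst-case statements and do not predict the best value for a particular network.

\section{Conclusion}
For smooth objectives with bounded variance, the complexity of layer-wise Muon is governed by the single quantity $\Lambda$ in \eqref{eq:sharp}. For large blocks, it decreases from $L\kappa^2$ to one as the stabilizer grows. Without a stabilizer, one matrix admits $\Lambda=\kappa$, whereas two separately normalized matrices already force $\Lambda\asymp\kappa^2$. Lower bounds for time-varying schedules, and the removal of the learning-rate restriction in \eqref{eq:restriction} for $\lambda>0$, remain open.

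\clearpage
\appendix

\section{Useful Lemmas}
Throughout the appendices, $\beta=\beta_1$. The three lemmas in this section are known tools.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{ass:gap} and \ref{ass:smooth}, if $\cL_1\|V\|\le1$, then
\[
F(X+V)\le F(X)+\ip{\nabla F(X)}V+\tfrac12\bigl(\cL_0+\cL_1\|\nabla F(X)\|\bigr)\|V\|^2 .
\]
Moreover, $\|H_1\|\le\sqrt{2D\cL_0}+2D\cL_1$.
\end{lemma}
\begin{proof}
Integrating Assumption~\ref{ass:smooth} along the segment gives the first claim. Apply it at $X_1$ with $V=-H_1/(\cL_0+\cL_1\|H_1\|)$ to get $\|H_1\|^2\le2D(\cL_0+\cL_1\|H_1\|)$. Solving this quadratic inequality gives the second claim.
\end{proof}

\begin{lemma}[von Bahr--Esseen inequality]\label{lem:martingale}
If $\Delta_j$ are martingale differences in a Euclidean space and $p\in(1,2]$, then $\E\|\sum_j\Delta_j\|^p\le2^{2-p}\sum_j\E\|\Delta_j\|^p$. In particular, Assumption~\ref{ass:noise} implies $\E\|Z_t^{(l)}\|^p\le(v\sigma_l)^p$.
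\end{lemma}
\begin{proof}
Let $\psi(x)=\|x\|^{p-2}x$ and $\psi(0)=0$. We claim that $\|\psi(x)-\psi(y)\|^2\le4^{2-p}\|x-y\|^{2(p-1)}$. For fixed norms $a=\|x\|$ and $b=\|y\|$, the left side is affine in $\ip xy$ and the right side is concave. It therefore suffices to check collinear vectors, for which the claim follows from
\[
|a^{p-1}-b^{p-1}|\le|a-b|^{p-1},\qquad a^{p-1}+b^{p-1}\le2^{2-p}(a+b)^{p-1}.
\]
Integration now gives $\|x+y\|^p\le\|x\|^p+p\ip{\psi(x)}y+2^{2-p}\|y\|^p$. Apply this to successive partial sums and take expectations. The last assertion follows from \eqref{eq:weights}, since $\sum_{j<t}w_{t,j}^p\le\delta^p\sum_{i\ge1}\beta^i\le\delta^{p-1}$.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interpolation}
Let $(X_t,H_t,f_t)_{t\le T}$ be finitely many triples such that, for all $s,t$,
\begin{equation}\label{eq:interp}
\|H_t-H_s\|\le\frac{\cL_0}8\|X_t-X_s\|,\qquad
|f_t-f_s-\ip{H_s}{X_t-X_s}|\le\frac{\cL_0}8\|X_t-X_s\|^2 .
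\end{equation}
Then some $F$ with $\cL_0$-Lipschitz gradient satisfies $F(X_t)=f_t$, $\nabla F(X_t)=H_t$, and $\inf F=\min_t\{f_t-\|H_t\|^2/(2\cL_0)\}$.
\end{lemma}
\begin{proof}
\citet[Appendix~A.1, Theorem~7]{Drori2020}, building on \citet{Taylor2017}, prove this conclusion whenever, for all $s,t$,
\[
f_t-f_s-\ip{H_s}{X_t-X_s}\ge\frac{\|H_t-H_s\|^2}{4\cL_0}+\frac12\ip{H_t-H_s}{X_t-X_s}-\frac{\cL_0}4\|X_t-X_s\|^2 .
\]
Under \eqref{eq:interp}, the right side is at most $(\frac1{256}+\frac1{16}-\frac14)\cL_0\|X_t-X_s\|^2$ and the left side is at least $-\frac18\cL_0\|X_t-X_s\|^2$.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{prop:quintic}}
\begin{proof}
We refine the invariant-interval argument of \citet[Appendix~D.2]{Peng2026}. Let $Q$ be the quintic and $a=3.4445$. Its positive critical points are a local maximum near $0.5545$, with value in $(1.2023,1.2024)$, and a local minimum near $1.0501$, with value in $(0.6818,0.6819)$. Also $Q(1/4)>0.78$ and $Q(5/4)<1.18$. Hence
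\[
Q([0,5/4])\subseteq[0,5/4],\qquad Q([1/4,5/4])\subseteq[17/25,5/4].
\]
On $[0,5/4]$ we have $Q(x)\le ax$, because $2.0315x^2\le4.775$. This proves $\phi_J(s)\le\min\{a^Js,5/4\}$.

Let $x_0=s$ and $x_{j+1}=Q(x_j)$, and suppose $x_J<17/25$. The second inclusion forces $x_j<1/4$ for all $j<J$. For these $j$, we have $x_{j+1}\ge ax_j(1-1.4x_j^2)\ge3x_j$. Thus $\sum_{j<J}x_j^2\le\frac1{16}\cdot\frac98$, and
\[
x_J\ge a^Js\Bigl(1-1.4\sum_{j<J}x_j^2\Bigr)\ge0.9a^Js .
\]
So $\phi_J(s)\ge\min\{0.9a^Js,17/25\}$ in all cases. Dividing by $17/25$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:geometry}}
\begin{proof}
The case $N=0$ is immediate. Otherwise write $\nu=\|N\|+\lambda$, and let $N=\nu\sum_is_ia_ib_i^\top$ be a singular value decomposition. Then
\[
\sum_is_i^2\le1,\qquad A=\nu\sum_is_i\phi(s_i),\qquad \|O\|^2=\sum_i\phi(s_i)^2 .
\]
The upper bound on $\phi$ gives the first two inequalities in \eqref{eq:energy}. Since $\phi(s)\ge s$ on $[0,1]$, we also have $A\ge\|N\|^2/\nu\ge\|N\|-\lambda$.

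For $V\in\mathcal K_l$, put $e_i=a_i^\top Vb_i$, so that $|e_i|\le1$ and $\sum_ie_i^2\le\|V\|^2$. If $ks_i\ge1$, then $s_ie_i\le s_i\le s_i\phi(s_i)$. If $ks_i<1$, then
\[
s_ie_i\le ks_i^2+\frac{e_i^2}{4k}\le s_i\phi(s_i)+\frac{e_i^2}{4k}.
\]
Summing gives $\ip NV\le A+\nu\|V\|^2/(4k)$. Now use $\nu\le A+2\lambda$ and $\|V\|^2\le k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tracking}}
\begin{proof}
Put $K_t=\cL_0+\cL_1\|H_t\|$ and $Y^2=\sum_ty_t^2$.

\noindent\textbf{Step 1: Descent.}
We have $\|O_t\|\le\sqrt R$ and $R\ge1$, so $\gamma\cL_1\|O_t\|\le1$. Lemma~\ref{lem:descent} applies to every step and telescopes to
\[
2\sum_t\ip{H_t}{O_t}\le\frac{2D}\gamma+\gamma\sum_tK_t\|O_t\|^2 .
\]

\noindent\textbf{Step 2: Expansion of the tracking error.}
Comparing coefficients with \eqref{eq:weights} shows that
\[
E_t-Z_t=-\beta_2\beta^tH_1+\beta_2\sum_{j<t}\beta^{t-j}(H_j-H_{j+1}).
\]
Here $\|H_j-H_{j+1}\|\le\gamma K_j\|O_j\|$. Since $\|O_t\|\le y_t$, the left side of the lemma is at most
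\begin{equation}\label{eq:three}
\frac{2D}\gamma+\gamma\sum_{j\le t\le T}\beta^{t-j}K_j\|O_j\|y_t+\|H_1\|\sum_t\beta^ty_t .
\end{equation}

\noindent\textbf{Step 3: Drift.}
Split $K_j\le(\cL_0+b\cL_1)+\cL_1(\|H_j\|-b)_+$. For the first part use $\|O_j\|y_t\le(y_j^2+y_t^2)/4$, and for the second use $\|O_j\|y_t\le4R$. The middle term of \eqref{eq:three} is then at most
\[
\frac{\gamma(\cL_0+b\cL_1)}{2\delta}Y^2+\frac{4\gamma\cL_1R}\delta\sum_j(\|H_j\|-b)_+ ,
\]
and the last coefficient is at most $1/4$.

\noindent\textbf{Step 4: Initialization.}
Since $\sum_{t\ge1}\beta^{2t}\le1/(2\delta)$, we have $\sum_t\beta^ty_t\le\min\{Y/\sqrt{2\delta},4\sqrt R/\delta\}$. By Lemma~\ref{lem:descent} and Young's inequality, the last term of \eqref{eq:three} is at most
\[
\sqrt{\frac{D\cL_0}\delta}\,Y+\frac{8D\cL_1\sqrt R}\delta
\le\frac{3D}{2\gamma}+\frac{\gamma\cL_0}{6\delta}Y^2+\frac D{2\gamma}.
\]
Adding the bounds proves the lemma.
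\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\noindent\textbf{Step 1: One block.}
Fix $t$ and $l$, and drop these indices. Let $V$ attain the maximum for this block in \eqref{eq:measure}. By Proposition~\ref{prop:geometry} and $\lambda/k\ge\tau$,
\begin{align*}
\ip HV-\frac\lambda k\|V\|^2
&\le\frac54A-\ip EV-\frac\tau2\|V\|^2\\
&\le2A-\ip EV-\tau\Bigl(\frac34\|O\|^2+\frac12\|V\|^2\Bigr).
\end{align*}
Put $y=2\|O\|+\|V\|$. Since $\|V\|\le\min\{\sqrt k,\sqrt{r_l}\}\le U_l$, we have $y\le3U_l$. Cauchy--Schwarz gives $y^2\le\frac{22}3(\frac34\|O\|^2+\frac12\|V\|^2)$. Substituting $A=\ip HO+\ip EO$ yields
\[
\ip HV-\frac\lambda k\|V\|^2\le2\ip HO+\|E\|y-\frac\tau9y^2 .
\]

\noindent\textbf{Step 2: Summation and absorption.}
Restore the indices and let $y_t^2=\sum_l(y_t^{(l)})^2$, so that $2\|O_t\|\le y_t\le3\sqrt R$. Summing over blocks and using Cauchy--Schwarz gives
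\[
\Psi_\lambda(H_t)\le2\ip{H_t}{O_t}+\|E_t-Z_t\|y_t+\sum_l\|Z_t^{(l)}\|y_t^{(l)}-\frac\tau9y_t^2 .
\]
Apply Lemma~\ref{lem:tracking} with $b=\lambda/k$. By \eqref{eq:convert}, $(\|H_t\|-b)_+\le\Psi_\lambda(H_t)$. Splitting $\tau/9$ into two equal parts gives
\begin{equation}\label{eq:pathwise}
\frac34\sum_t\Psi_\lambda(H_t)\le\frac{4D}\gamma
+\frac23\Bigl(\frac{\gamma(\cL_0+b\cL_1)}\delta-\frac\tau{12}\Bigr)\sum_ty_t^2
+\sum_{t,l}\Bigl(\|Z_t^{(l)}\|y_t^{(l)}-\frac\tau{18}(y_t^{(l)})^2\Bigr).
\end{equation}

\noindent\textbf{Step 3: Noise.}
For $z\ge0$ and $0\le y\le3U_l$,
\[
zy-\frac\tau{18}y^2\le\frac92\min\Bigl\{U_lz,\frac{z^2}\tau\Bigr\}
\le\frac92\min\Bigl\{U_lz,\frac{U_l^{2-p}z^p}{\tau^{p-1}}\Bigr\},
\]
because a minimum is at most a weighted geometric mean. Insert this in \eqref{eq:pathwise}, and bound the middle term using its positive part and $y_t^2\le9R$. Take expectations with Lemma~\ref{lem:martingale} and multiply by $4/(3T)$ to obtain \eqref{eq:main}.
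\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}
\begin{proof}
The choice of $\gamma$ satisfies $16\gamma\cL_1R\le\delta$, and saturation gives $\lambda/k\le2\tau$. Put $w=\min\{1,\epsilon/(4\tau)\}$. By \eqref{eq:convert}, both conclusions follow once each of the three terms in \eqref{eq:main} is at most $w\epsilon/6$.

For the first term, note that $1/w\le4\max\{1,\tau/\epsilon\}$ and $1/(w\bar\tau)\le4\Lambda/\epsilon$. Hence \eqref{eq:complexity}, with $C$ large in terms of $c$, implies $T\ge36D/(\gamma w\epsilon)$.

For the second term,
\[
\frac{\gamma(\cL_0+2\tau\cL_1)}\delta\le\frac{\bar\tau+2\tau/R}{144}\le\frac{\bar\tau}{48}.
\]
The term therefore vanishes if $\tau\ge\bar\tau/4$. Otherwise $\bar\tau=\epsilon/R$ and $w=1$, and it is at most $8R\bar\tau/48=\epsilon/6$.

For the third term, \eqref{eq:beta2} and the choice of $\delta$ give
\[
(v\sigma)^p\le6c^{p-1}\Lambda^{1-p}R^{p/2-1}\epsilon^p .
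\]
If $\tau\le\epsilon/R$, then $\Lambda=R$ and $w\ge1/4$, and $\sum_lU_lv\sigma_l\le\sqrt R\,v\sigma\le(6c^{p-1})^{1/p}\epsilon$. If $\tau>\epsilon/R$, then $\epsilon/(\Lambda\tau)=\min\{1,\epsilon/\tau\}$, and H\"older's inequality gives
\[
\sum_l\frac{U_l^{2-p}(v\sigma_l)^p}{\tau^{p-1}}\le\frac{R^{1-p/2}(v\sigma)^p}{\tau^{p-1}}
\le6c^{p-1}\epsilon\min\{1,\epsilon/\tau\}^{p-1}\le24c^{p-1}w\epsilon .
\]
The last inequality uses that $p=2$ or $\tau\le\epsilon$. A sufficiently small $c$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}
\begin{proof}
We have $16\gamma\cL_1R\le\delta$, $v^2\le5\delta$, and $\cL_0+\cL_1\lambda/k\le\widetilde\cL$. The second term of \eqref{eq:main} vanishes, so its right side is at most $W/\tau$, where
\[
W=\frac{72D\widetilde\cL}{\delta T}+30\delta\sigma^2\le93\Bigl(\frac{D\widetilde\cL\sigma^2}T\Bigr)^{1/2}.
\]
By \eqref{eq:convert}, the expected average gradient norm is at most $W/(\tau w)+2\tau w$ for every $w\in(0,1]$. With $w=\min\{1,\sqrt{W/2}/\tau\}$, this is at most $2\sqrt{2W}+W/\tau$. Finally, $2\sqrt{186}<28$.
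\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
Write $o_t=\|O_t\|\le\kappa$, $e_t=\|E_t\|$, and $A_t=\ip{N_t}{O_t}$. From \eqref{eq:energy} and $\|H_t\|\le\|N_t\|+e_t$,
\[
\|H_t\|\le A_t+\lambda+e_t,\qquad \|H_t\|\,o_t^2/\kappa\le A_t+e_to_t .
\]
Add these and use $A_t\le\ip{H_t}{O_t}+e_to_t$. With $y_t=3o_t+1$, the result is
\[
\omega_t\|H_t\|\le2\ip{H_t}{O_t}+e_ty_t+\lambda .
\]
We have $2o_t\le y_t\le4\sqrt R\le4\kappa$. By Cauchy--Schwarz, $y_t^2\le(9\kappa+1)\omega_t\le10\kappa\omega_t$. Put $\Omega=\sum_t\omega_t\ge T$. Lemma~\ref{lem:tracking} with $b=0$ gives
\begin{equation}\label{eq:singlepath}
\frac34\sum_t\omega_t\|H_t\|\le\frac{4D}\gamma+\frac{20\kappa\gamma\cL_0}{3\delta}\Omega+\sum_t\|Z_t\|y_t+\lambda T .
\end{equation}
Let $p'=p/(p-1)\ge2$. Then $\sum_ty_t^{p'}\le(4\kappa)^{p'-2}10\kappa\Omega\le4^{p'}\kappa^{p'-1}\Omega$, so H\"older's inequality gives
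\[
\frac1\Omega\sum_t\|Z_t\|y_t\le4\kappa^{1/p}\Bigl(\frac1\Omega\sum_t\|Z_t\|^p\Bigr)^{1/p}
\le4\kappa^{1/p}\Bigl(\frac1T\sum_t\|Z_t\|^p\Bigr)^{1/p}.
\]
By Jensen's inequality and Lemma~\ref{lem:martingale}, the right side has expectation at most $4\kappa^{1/p}v\sigma$. Divide \eqref{eq:singlepath} by $3\Omega/4$, use $\Omega\ge T$, and take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Coordinates and the four cases}
If $L\ge2$, call blocks $2,\dots,L$ \emph{active} and put $n=L-1$. If $L=1$, the only block is active and $n=1$. Let $r=\lceil\kappa^2\rceil$. Define three orthonormal tuples of diagonal matrices with disjoint supports:
\begin{itemize}
\item $B_0$ has a single entry $1$, in block $1$;
\item $B_1$ has $r$ entries equal to $(nr)^{-1/2}$ in each active block;
\item $B_2$ has one entry equal to $n^{-1/2}$ in each active block.
\end{itemize}
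Set $X_1=0$ and
\[
U=\sqrt n\,\kappa,\qquad \eta=\sqrt n\,\lambda,\qquad
(\epsilon_0,h_0)=\begin{cases}(0,\epsilon),&L=1,\\(\epsilon,\epsilon/U),&L\ge2,\end{cases}
\qquad \tau_*=\frac{h_0+\eta}U .
\]
Let $\mathcal E\le c_0D$ denote the left side of \eqref{eq:restriction}. The definitions give
\begin{equation}\label{eq:basic}
\frac\epsilon{U^2}\le\tau_*\le\min\Bigl\{2\epsilon,\frac{3\epsilon}{\Lambda_*}\Bigr\},\qquad
\epsilon_0\le Uh_0,\qquad h_0\le\epsilon,\qquad \frac{\epsilon^2}{\cL_0}+\frac{\gamma U\eta}\delta\le\mathcal E .
\end{equation}

Since $\phi$ is odd, it acts entrywise on diagonal matrices, and every output entry has absolute value at most $2$. Suppose $N=x_0B_0+x_1B_1+x_2B_2$ with $x_1>0$, and with $x_0=0$ if $L=1$. Write $|x|=(x_1^2+x_2^2)^{1/2}$. Each active block has normalizer $(|x|+\eta)/\sqrt n$. Thus $O=o_0B_0+o_1B_1+o_2B_2$, where
\[
o_1=\sqrt{nr}\,\phi\Bigl(\frac{x_1}{\sqrt r(|x|+\eta)}\Bigr),\qquad o_2=\sqrt n\,\phi\Bigl(\frac{x_2}{|x|+\eta}\Bigr).
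\]
The first argument is at most $1/\kappa$. Saturation and $\kappa\ge400$ therefore give
\begin{equation}\label{eq:response}
|o_0|\le2,\qquad \frac{Ux_1}{2(|x|+\eta)}\le o_1\le\frac{Ux_1}{|x|},\qquad |o_2|\le\frac U{200}.
\end{equation}

We distinguish four cases, using absolute constants $C_2$ and $C_3$ fixed below. The constant $c_0$ is chosen after them.
\begin{enumerate}
\item $\gamma\cL_0\ge864\tau_*$.
\item $C_2\delta\tau_*\le\gamma\cL_0<864\tau_*$.
\item $\gamma\cL_0<C_2\delta\tau_*$ and $\sigma\delta^{(p-1)/p}\ge C_3\sqrt{\epsilon\tau_*}$.
\item $\gamma\cL_0<C_2\delta\tau_*$ and $\sigma\delta^{(p-1)/p}<C_3\sqrt{\epsilon\tau_*}$.
\end{enumerate}

Cases 1 and 2 use exact gradients. We prescribe a sequence $H_t$ with $\|H_t\|\ge\epsilon$, and let $N_t,O_t,X_t$ be the result of feeding it to Algorithm~\ref{alg:muon}. We then choose values $f_t$, with $f_1=0$, that satisfy \eqref{eq:interp} and
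\begin{equation}\label{eq:budget}
f_t-\frac{\|H_t\|^2}{2\cL_0}\ge-D .
\end{equation}
For any finite horizon, Lemma~\ref{lem:interpolation} supplies an admissible objective. By induction, Muon follows the prescribed trajectory on it.

\subsection{Case 1: curvature cancels the descent}
Take $H_t=H=\epsilon_0B_0+hB_1$ with $h=h_0+\eta=U\tau_*$. Then $\|H\|\ge\epsilon$, and $N_t=a_tH$ with
\[
a_t=1-\beta_2\beta^t\ge1-e^{-\delta t}\ge\tfrac12\min\{1,\delta t\}.
\]
Define
\[
f_{t+1}=f_t-\gamma\ip H{O_t}+\frac{\cL_0}8\gamma^2o_{t,1}^2 .
\]
All $o_{j,1}$ are positive, so for $s<t$,
\[
\sum_{j=s}^{t-1}\gamma^2o_{j,1}^2\le\Bigl(\sum_{j=s}^{t-1}\gamma o_{j,1}\Bigr)^2\le\|X_t-X_s\|^2 .
\]
This proves \eqref{eq:interp}.

At every step, $\ip H{O_t}\le2\epsilon_0+hU\le3hU=3U^2\tau_*$. If $t\ge\eta/(h\delta)$, then $a_th\ge\eta/2$, and \eqref{eq:response} gives $o_{t,1}\ge U/6$. For these $t$,
\[
f_{t+1}-f_t\ge\gamma U^2\bigl(\gamma\cL_0/288-3\tau_*\bigr)\ge0 .
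\]
The earlier steps lose at most $3\gamma U\eta/\delta\le3\mathcal E$ in total. Also $\eta^2\le\eta U\tau_*\le\cL_0\gamma U\eta$, so $\|H\|^2\le3\epsilon^2+2\eta^2\le3\cL_0\mathcal E$. Thus \eqref{eq:budget} holds if $c_0\le1/5$.

\subsection{Case 2: the momentum follows a closed curve}
\noindent\textbf{Step 1: The curve.}
For $z,w\in\mathbb R^2$ with $z_1\ge1$, put
\[
\Gamma(z,w)=\frac{z_1}{|z|}\Bigl((w_1)_+-\frac12(-w_1)_+\Bigr)+\frac{|w_2|}{200}.
\]
Traverse the rectangle $(2,0)\to(1,0)\to(1,10)\to(2,10)\to(2,0)$ at unit speed, and integrate $\Gamma(z,z')$. The bottom side contributes $-1/2$, the top at most $1/5$, and the vertical sides $1/10$ together. Rounding the corners slightly gives a smooth closed curve in $[1,2]\times[0,10]$ with integral at most $-1/10$.

Fix a smooth unit-speed path $\zeta:[0,\infty)\to\mathbb R^2$ with $\zeta(s)=(s,0)$ on $[0,1]$, which stays in $\{z_1\ge1,\ |z|\le11\}$ for $s\ge1$ and eventually runs around this closed curve forever. Its second derivative is bounded. The path is independent of all problem parameters. Below, $C$ denotes constants that depend only on $\zeta$. We choose a small absolute constant $\vartheta\in(0,1)$ in terms of these, and write $C_\vartheta$ for constants that also depend on $\vartheta$.

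\medskip\noindent\textbf{Step 2: The scales.}
Set
\[
P=\Bigl\lceil\frac1\vartheta+\frac{2h_0}{\vartheta^2\gamma\cL_0U}+\frac2\vartheta\sqrt{\frac\eta{\delta\gamma\cL_0U}}\,\Bigr\rceil,\qquad
h=\frac1\vartheta\Bigl(h_0+\frac\eta{\delta P}\Bigr),\qquad m=\delta Ph .
\]
For $C_2$ large in terms of $\vartheta$, we claim that
\begin{equation}\label{eq:scales}
\begin{gathered}
1/P\le\vartheta,\qquad h_0\le\vartheta h,\qquad \eta\le\vartheta m,\qquad h\le\vartheta\gamma\cL_0UP,\\
\delta P\le\vartheta,\qquad \gamma PUh\le C_\vartheta\mathcal E .
\end{gathered}
\end{equation}
The first three inequalities are immediate. The fourth follows from $h_0/P\le\vartheta^2\gamma\cL_0U/2$ and $\eta/(\delta P^2)\le\vartheta^2\gamma\cL_0U/4$. For the fifth, use $h_0,\eta\le U\tau_*$ and the case hypothesis:
\[
\delta P\le C_\vartheta\Bigl(\delta+\frac{\delta\tau_*}{\gamma\cL_0}+\sqrt{\frac{\delta\tau_*}{\gamma\cL_0}}\Bigr)
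\le C_\vartheta\Bigl(\frac{865}{C_2}+\frac1{\sqrt{C_2}}\Bigr).
\]
For the sixth, the definitions give
\[
\gamma PUh\le C_\vartheta\Bigl(\gamma Uh_0+\frac{h_0^2}{\cL_0}+\sqrt{\frac{h_0^2}{\cL_0}\cdot\frac{\gamma U\eta}\delta}+\frac{\gamma U\eta}\delta\Bigr).
\]
Each of the last three terms is at most $\mathcal E$ by \eqref{eq:basic}. So is the first if $h_0\le\eta$. If $h_0>\eta$, then $\gamma U<864(h_0+\eta)/\cL_0$ gives $\gamma Uh_0\le1728\mathcal E$. This proves \eqref{eq:scales}. In particular, $m\le\vartheta h$ and $\delta\le\vartheta$.

\medskip\noindent\textbf{Step 3: Gradients and momenta.}
Let $z_t=\zeta(t/P)$ and prescribe
\[
g_t=hP(z_t-z_{t-1})+m\,z_{\max\{t-1,P\}},\qquad H_t=\epsilon_0B_0+g_{t,1}B_1+g_{t,2}B_2 .
\]
Then $g_t=(h+m,0)$ for $t\le P$, and for all $t$,
\begin{equation}\label{eq:g}
|g_t-h\zeta'(t/P)|\le C\vartheta h,\qquad |g_{t+1}-g_t|\le Ch/P .
\end{equation}
For small $\vartheta$, this gives $|g_t|\ge h/2\ge h_0$, and hence $\|H_t\|\ge\epsilon$.

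Let $\mu_t$ and $x_t$ be the $(B_1,B_2)$ coordinates of $M_t$ and $N_t$. Substituting $g_t$ in $\mu_t=\beta\mu_{t-1}+\delta g_t$ gives
\[
\mu_t-mz_t=\beta(\mu_{t-1}-mz_{t-1})+\delta m\bigl(z_{\max\{t-1,P\}}-z_{t-1}\bigr).
\]
The last term has norm at most $\delta m$ and vanishes for $t>P$. Since $\mu_0=z_0=0$, we get $|\mu_t-mz_t|\le\delta Pm\le\vartheta m$. Because $1-\beta_2\le\delta$, we also have $|x_t-\mu_t|\le\delta|g_t-\mu_t|\le C\delta h=Cm/P$. Therefore
\begin{equation}\label{eq:x}
|x_t-mz_t|\le C\vartheta m .
\end{equation}

For $t\le P$, the vector $x_t$ is a positive multiple of $(1,0)$, so $o_{t,1}>0$ and $o_{t,2}=0$. For $t\ge P$, \eqref{eq:response}, \eqref{eq:x}, and $\eta\le\vartheta m$ give
\begin{equation}\label{eq:o}
\frac{z_{t,1}}{2|z_t|}-C\vartheta\le\frac{o_{t,1}}U\le\frac{z_{t,1}}{|z_t|}+C\vartheta .
\end{equation}
For small $\vartheta$, it follows that $o_{t,1}\ge U/25$ when $t\ge P$. Combining this with \eqref{eq:response}, \eqref{eq:g}, and the fourth inequality in \eqref{eq:scales}, we obtain for all $t$
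\begin{equation}\label{eq:clock}
o_{t,1}>0,\qquad |o_{t,2}|\le o_{t,1},\qquad |g_{t+1}-g_t|\le\frac{\cL_0}{16}\gamma o_{t,1}.
\end{equation}

\medskip\noindent\textbf{Step 4: Interpolation.}
Define $f_{t+1}=f_t-\gamma\ip{H_t}{O_t}$. For $s<t$, put $d_{st}=\gamma\sum_{j=s}^{t-1}o_{j,1}\le\|X_t-X_s\|$. By \eqref{eq:clock}, any two gradients with indices in $[s,t]$ differ by at most $\cL_0d_{st}/16$. Their difference has no $B_0$ component. Hence, for $i\in\{s,t\}$,
\[
|f_t-f_s-\ip{H_i}{X_t-X_s}|=\gamma\Bigl|\sum_{j=s}^{t-1}\ip{H_j-H_i}{O_j}\Bigr|\le\frac{\cL_0d_{st}}{16}\cdot2d_{st}.
\]
This proves \eqref{eq:interp} for both orders of the indices.

\medskip\noindent\textbf{Step 5: The objective stays bounded below.}
We have $2\epsilon_0\le2\vartheta Uh$. For $t>P$, \eqref{eq:response}, \eqref{eq:g}, and \eqref{eq:o} therefore give
\[
\ip{H_t}{O_t}\le Uh\bigl(\Gamma(z_t,\zeta'(t/P))+C\vartheta\bigr).
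\]
The function $s\mapsto\Gamma(\zeta(s),\zeta'(s))$ is Lipschitz on $[1,\infty)$, and $1/P\le\vartheta$. After enlarging $C$,
\[
\ip{H_t}{O_t}\le UhP\int_{(t-1)/P}^{t/P}\bigl(\Gamma(\zeta(s),\zeta'(s))+C\vartheta\bigr)\,ds .
\]
The integrand is bounded, and for small $\vartheta$ its integral over each lap is negative. Its integral over $[1,S]$ is thus bounded above uniformly in $S$. Each of the first $P$ steps has $\ip{H_t}{O_t}\le CUh$. It follows that $f_t\ge-C\gamma PUh\ge-C_\vartheta\mathcal E$ for all $t$.

Finally, \eqref{eq:scales} gives $h^2\le\vartheta\cL_0\gamma PUh$, so $\|H_t\|^2\le\epsilon^2+Ch^2\le C_\vartheta\cL_0\mathcal E$. Thus \eqref{eq:budget} holds for small $c_0$.

\subsection{Case 3: skewed noise cancels the descent}
Let $\chi$ be the $C^1$ function with $\chi(z)=z$ for $z\ge-D/2$, whose derivative is affine on $[-3D/2,-D/2]$ and zero below $-3D/2$. Then $\inf\chi=-D$, and $\chi'$ is $D^{-1}$-Lipschitz. Whenever $\|H\|^2\le\cL_0D$, the objective
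\begin{equation}\label{eq:ramp}
F(X)=\chi(\ip HX)
\end{equation}
satisfies Assumptions~\ref{ass:gap} and \ref{ass:smooth} with $\cL_1=0$. Its gradient equals $H$ as long as $\ip HX\ge-D/2$.

\medskip\noindent\textbf{Step 1: The instance.}
Put $d=\lceil\epsilon/\tau_*\rceil$ and $b=32\tau_*$. By \eqref{eq:basic},
\[
d\le nr,\qquad 32\epsilon\le db\le64\epsilon,\qquad db^2\le2048\epsilon\tau_* .
\]
Let $I$ have entries $1$ at $d$ positions in the support of $B_1$, and zeros elsewhere. Use \eqref{eq:ramp} with $H=\epsilon B_0+bI$. For small $c_0$, we have $\epsilon^2\le\|H\|^2\le4097\epsilon^2\le\cL_0D$.

Let $\theta=480^{-2}$ and $\pi=\theta\delta$. With independent Bernoulli variables $\xi_t$ of mean $\pi$, take
\[
G_t=\nabla F(X_t)+2b(\xi_t/\pi-1)I .
\]
This oracle is unbiased, and $\E|\xi_t/\pi-1|^p\le2\pi^{1-p}$. Its block noise levels therefore satisfy
\[
\Bigl(\sum_l\sigma_l^2\Bigr)^{1/2}\le4b\sqrt d\,\pi^{-(p-1)/p}\le C_3\sqrt{\epsilon\tau_*}\,\delta^{-(p-1)/p}\le\sigma ,
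\]
where $C_3=4\sqrt{2048/\theta}$.

\medskip\noindent\textbf{Step 2: Most steps go uphill.}
First run the algorithm with the same noise on the linear function $\ip HX$, and put $f_t=\ip H{X_t}$. Then $N_t=a_t\epsilon B_0+x_tI$, where $a_t=1-\beta_2\beta^t$ and $x_t$ is a scalar. Since $\beta_2\ge\beta$, the weights \eqref{eq:weights} obey $w_{t,j}\le2\delta\beta^{t-j}$. Hence
\[
x_t\le-ba_t+\frac{4b}\theta Y_t,\qquad Y_t=\sum_{j\le t}\beta^{t-j}\xi_j .
\]
Call $t$ \emph{good} if $t\ge2/\delta$ and $Y_t\le\theta/16$. At a good time, $a_t\ge3/4$ and $x_t\le-b/2=-16\tau_*$.

We have $\kappa\tau_*\ge\lambda$ for all $L$, and $\kappa\tau_*=\lambda+\epsilon$ for $L=1$. At a good time, every active block thus has normalizer at most $\sqrt r|x_t|+\kappa\tau_*\le3\kappa|x_t|$. By saturation, each of the $d$ selected entries of $O_t$ is at most $-1/6$. Consequently,
\[
f_{t+1}-f_t\ge\gamma(db/6-2\epsilon)\ge\gamma db/10 .
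\]
At any other time, $f_{t+1}-f_t\ge-\gamma(2db+2\epsilon)\ge-\frac{33}{16}\gamma db$. If $\mathcal B_t$ counts the times $s\le t$ that are not good, then
\begin{equation}\label{eq:walk}
f_{t+1}\ge\gamma db\,(t/10-3\mathcal B_t).
\end{equation}

\medskip\noindent\textbf{Step 3: Counting the other steps.}
Let $S_t=\sum_{j\le t}\xi_j$. Doob's maximal inequality for the reverse martingale $S_t/t$ shows that, with probability at least $1/2$, we have $S_t\le2\pi t$ for all $t$. On this event, subadditivity of the square root and $1-\sqrt\beta\ge\delta/2$ give
\[
\mathcal B_t\le\frac2\delta+\sum_{s\le t}\sqrt{\frac{16Y_s}\theta}
\le\frac2\delta+\frac{4S_t}{\sqrt\theta(1-\sqrt\beta)}
\le\frac2\delta+16\sqrt\theta\,t=\frac2\delta+\frac t{30}.
\]
By \eqref{eq:walk}, the case hypothesis, and $\tau_*\le2\epsilon$,
\[
f_t\ge-\frac{6\gamma db}\delta\ge-\frac{768C_2\epsilon^2}{\cL_0}\ge-\frac D2\qquad\text{for all }t,
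\]
provided $c_0$ is small. On this event, the run on \eqref{eq:ramp} coincides with the linear run, and $\nabla F(X_t)=H$ for all $t$.

\subsection{Case 4: the descent is slow}
Use \eqref{eq:ramp} with $H=\epsilon B_0$ and exact gradients. Each step lowers $\ip H{X_t}$ by at most $2\gamma\epsilon$, so $\|\nabla F(X_t)\|=\epsilon$ for all $t\le D/(4\gamma\epsilon)$. The case hypothesis and $\delta\le1$ give
\[
\frac D{4\gamma\epsilon}\ge\frac{D\cL_0}{4C_2\epsilon\tau_*\delta}
\ge\frac{D\cL_0}{4C_2\epsilon\tau_*}\max\Bigl\{1,\Bigl(\frac\sigma{C_3\sqrt{\epsilon\tau_*}}\Bigr)^{\frac p{p-1}}\Bigr\}.
\]
Since $\tau_*\le3\epsilon/\Lambda_*$, the right side is at least $T_*$ for a suitable $c_p>0$. The four cases are exhaustive, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
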